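# The Worst-Case Downward Bias of Entropy Estimation via Uniformization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ao and Li estimate entropy by pushing $N$ samples toward the uniform distribution on $[0,1]^d$ with a normalizing flow, and then applying a truncated $k$-NN estimator that is unbiased at that distribution. Their analysis fixes $d$ and assumes that the transformed density has a small gradient. The training objective, however, is only its Kullback–Leibler divergence $\delta$ from uniform. For fixed $k$, a given flow and $d=o(N)$, we determine how far the estimator can underestimate the entropy when only $\delta$ is controlled. First, the worst-case downward bias vanishes for every $\delta\to0$ if and only if $\Lambda=dN^{-1/d}$ stays bounded, that is, $N\ge(cd)^d$. Second, when $\Lambda\to\infty$ and $d/N\ll\delta\ll1$, we compute this bias up to $o(\Lambda)$ through an explicit rate-distortion function. The answer is $[(1-\log2)\Lambda-\log(1/\delta)]_+$ for $d\ll\log N$, and $(1-\log 2)d$ for $d\gg\log N$. When $d/\log N$ has a positive finite limit, even a perfect flow leaves a variance exceeding $1/N$ by a power of $N$. Finally, we show that a spacing estimator avoids both defects, with bias between $0$ and $\delta$ in every dimension.

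## 1. Introduction

The differential entropy of a random vector $X$ in $\mathbb R^d$ with density $p$ is $H(X)=-\int p\log p$. When only samples are available, it is commonly estimated from $k$-nearest neighbor ($k$-NN) distances [2, 3]. The bias of these estimators decays slowly in high dimensions, which has motivated methods that first fit a model to the data and then correct the model's entropy estimate [1, 8].

The method of Ao and Li [1] is of this kind. A normalizing flow (NF) maps the data toward the uniform distribution on the unit cube. The remaining entropy is estimated from $k$-NN cells truncated at the boundary of the cube. Truncation makes the second step exactly unbiased for uniform data, so one expects it to be nearly unbiased after a good flow. This is proved in [1] when "good" means that the gradient of the transformed density is small. But the flow is trained by maximum likelihood, whose excess loss is the Kullback–Leibler divergence (KLD) from uniform. The natural improvement of [1] would be a guarantee in terms of this loss that remains valid as the dimension grows.

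The main goal of this work is to find how far such a guarantee can go. For underestimation we obtain an exact answer, governed by
$$\Lambda=dN^{-1/d}.$$
Let $k$ be fixed and $d=o(N)$. If $\Lambda$ is bounded, a vanishing loss gives a vanishing downward bias, with no smoothness assumption. If $\Lambda\to\infty$, there are smooth targets for which the flow alone is asymptotically unbiased, while the $k$-NN correction adds a bias of order $\Lambda$. We find the leading constant, and the size of the loss at which the effect disappears. For comparison, the experiments in [1] with $N=1000$ and $d=40$ have $\Lambda\approx34$.

The construction has two ingredients. The first is that a vanishing fraction of well-placed points can become the nearest neighbors of almost all the others. Such points are called *hubs*. They are well known in high-dimensional data [9, 10], have been attributed to boundaries [11], and are planted deliberately in attacks on retrieval systems [12]. The second is that placing hubs at the least KLD is a covering problem. We solve it with the random coding and duality arguments of rate-distortion theory [13, 14]. The contribution here is the resulting bias formula, with a matching upper bound over all densities. We know of no earlier sharp result of this type for a $k$-NN entropy estimator.

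Section 2 recalls the method and the existing analysis. Section 3 gives the bias formula and a lower bound on the variance. Section 4 presents a correction with dimension-free guarantees. Section 5 gives two examples, and Section 6 concludes. Complete proofs are in the appendices.

## 2. Uniformization Based Entropy Estimation

### 2.1. Truncated Estimators

Let $Z_1,\dots,Z_N$ be i.i.d. with density $q$ on $\mathcal Q=[0,1]^d$, and let $u$ be the uniform density. We write $|E|$ for Lebesgue measure and $q(E)=\int_Eq$. The cell of side $s$ centered at $x$ is
$$B(x,s)=\{y\in\mathcal Q:\|y-x\|_\infty\le s/2\}.$$
Its volume is $V(x,s)=\prod_j\ell(x_j,s)$, where $\ell(t,s)=|[t-s/2,t+s/2]\cap[0,1]|$.

Let $\epsilon_i$ be twice the $\infty$-norm distance from $Z_i$ to its $k$-th nearest neighbor, and let $V_i=V(Z_i,\epsilon_i)$. The truncated Kozachenko–Leonenko (tKL) estimator of [1] is
$$\widehat H_{\rm tKL}=\psi(N)-\psi(k)+\frac1N\sum_{i=1}^N\log V_i, \tag{1}$$
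where $\psi$ is the digamma function. Given $Z_i$, the mass $q(B(Z_i,\epsilon_i))$ has the $\mathrm{Beta}(k,N-k)$ law. Hence (1) is unbiased when $q=u$.

The truncated Kraskov–Stögbauer–Grassberger (tKSG) estimator adds $(d-1)/k$ to (1) and replaces $V_i$ by $\prod_j\ell(Z_{ij},\epsilon_{ij})$. Here $\epsilon_{ij}$ is twice the largest distance in coordinate $j$ from $Z_i$ to its $k$ neighbors.

### 2.2. The Training Loss

Let $f$ be a diffeomorphism from $\mathbb R^d$ onto the open cube. It is trained on a separate sample, so we treat it as given. Let $q$ be the density of $Z=f(X)$. The flow alone gives the estimate
$$\widehat H_{\rm NF}=-\frac1N\sum_{i=1}^N\log|\det\nabla f(X_i)|.$$
When the entropies involved are finite, its bias is the excess training loss
$$D(q)=\int q\log q=-H(q).$$

The uniformizing mapping (UM) based estimator of $H(X)$ is $\widehat H_{\rm NF}+\widehat H_{\rm tKL}$, and its bias is $\mathbb E_q\widehat H_{\rm tKL}-H(q)$. Every density $q$ arises from some target, namely $p=(q\circ f)|\det\nabla f|$. We therefore study
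$$\mathcal B(\delta)=\sup\big\{H(q)-\mathbb E_q\widehat H_{\rm tKL}:\ D(q)\le\delta\big\}. \tag{2}$$
Taking $q=u$ shows that $\mathcal B(\delta)\ge0$. We focus on downward errors because $H(q)\le0$: clipping the correction at zero limits any upward error to $\delta$, but leaves downward errors intact.

### 2.3. Existing Convergence Analysis

The analysis in [1] uses the following condition.

**Assumption 1.** The density $q$ is continuous on $\mathcal Q$ and differentiable in its interior, with $C_1=\inf q>0$ and $C_2=\sup\|\nabla q\|_1<\infty$.

Under this assumption, Theorem 1 of [1] bounds the bias of (1) by $C_2C_1^{-1-1/d}(k/N)^{1/d}$ and its variance by $C/N$, with $C$ unspecified. Corollary 2 of [1] gives bias $o(N^{-1/d})$ when training makes $C_2$ tend to zero and keeps it below a constant less than one.

For the untruncated estimator, bias of order $N^{-2/d}$ is known for twice differentiable densities under boundary or tail conditions [4–6]. Near-minimax rates are known over Hölder balls on the torus [7]. These results concern fixed $d$ and smooth densities, and do not determine (2).

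## 3. Limits of the Truncated Estimator

Throughout this section $k$ is fixed and $N\to\infty$, while $d$ and $\delta$ may depend on $N$.

### 3.1. Worst-Case Bias

Put $\kappa=1-\log2\approx0.307$. Two strictly decreasing functions on $(0,1]$ enter the result. The first describes the volume of a typical cell:
$$a(s)=-\int_0^1\log\ell(t,s)\,dt=\log(1/s)+\kappa s.$$
The second, $R(s)$, is the piecewise linear function with nodes
$$R(1/n)=\log n,\qquad n=1,2,\dots$$
A typical truncated cell of side $s$ has volume about $e^{-da(s)}$, whereas about $e^{dR(s)}$ well-placed cells cover most of the cube. The bias comes from the gap between these exponents. Lemma 1 shows that
$$\Big(\kappa-\frac1{8\lfloor1/s\rfloor}\Big)s\le a(s)-R(s)\le\kappa s. \tag{3}$$

**Theorem 1.** *Suppose that $\Lambda\to\infty$, $\delta\to0$ and $N\delta/d\to\infty$. Define $w\in(0,1)$ and $\Delta$ by*
$$dR(w)=\log(N\delta),\qquad \Delta=d\,a(w)-\log N.$$
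*Then*
$$\mathcal B(\delta)=\max(\Delta,0)+o(\Lambda).$$
*The same formula holds if the supremum in (2) is restricted to $C^\infty$ densities bounded below by $1/2$. Moreover, if $\limsup\Delta/\Lambda<0$, then $\mathcal B(\delta)\to0$.*

*Proof.* The steps are as follows, with full details in Appendices A.3 and A.4.

1. Mix the uniform density with a small multiple of a smooth product density whose samples cover the cube efficiently.
2. Show that almost every sample point then finds $k$ neighbors in a cell of side about $w$. This gives the lower bound.
3. Use a dual covering bound to show that no density with $D(q)\le\delta$ can shrink the typical cell further.
4. Control the atypical cells by a tail bound that involves only $\delta$ and $\Lambda$. ∎

The formula takes a simple form in each of three regimes.

**Corollary 1.** *Under the assumptions of Theorem 1:*

*(a) If $d=o(\log N)$, then $\mathcal B(\delta)=[\kappa\Lambda-\log(1/\delta)]_++o(\Lambda)$.*

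*(b) Suppose that $(\log N)/d\to\lambda\in(\kappa,\infty)$ and $\delta=N^{-\beta}$ with $0<\beta<1$. Put $\beta^*=1-R(a^{-1}(\lambda))/\lambda$. Then $\mathcal B(\delta)\asymp d$ if $\beta<\beta^*$, and $\mathcal B(\delta)\to0$ if $\beta>\beta^*$.*

*(c) If $d\ge4\log N$, then $\mathcal B(\delta)\ge d/20$ for large $N$. If $d/\log N\to\infty$, then $\mathcal B(\delta)\sim\kappa d$.*

*Proof.* Note that
$$\Delta=d\,(a(w)-R(w))-\log(1/\delta). \tag{4}$$
In (a), if $\delta\ge e^{-\Lambda}$, then $w\sim N^{-1/d}\to0$, and (3) and (4) give the claim. Smaller $\delta$ are covered by the monotonicity of $\mathcal B$. In (b), $\Delta/d\to a(R^{-1}((1-\beta)\lambda))-\lambda$, which has the sign of $\beta^*-\beta$. In (c), use $a(w)\ge\kappa>1/4+1/20$, and note that $w\to1$ when $d/\log N\to\infty$. ∎

The constant in (a) has a direct meaning. At a uniformly placed center, truncation reduces the log-volume of a cell of side $N^{-1/d}$ by exactly $\kappa\Lambda$ on average. A perturbation of vanishing KLD can thus cause an error as large as the entire boundary correction. Part (c) shows that once $d\ge4\log N$, even a loss barely above $d/N$ permits a bias proportional to $d$.

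We next identify when a vanishing loss suffices by itself.

**Theorem 2.** *Let $d=o(N)$. Then $\mathcal B(\delta)\to0$ for every sequence $\delta\to0$ if and only if $\Lambda$ is bounded. Equivalently, $N\ge(cd)^d$ for some constant $c>0$.*

*Proof.* Sufficiency is proved in Appendix A.5. For necessity, pass to a subsequence on which $\Lambda\to\infty$, and take $\delta=\max(1/\Lambda,\sqrt{d/N})$. Since $R(w)\ge\log(1/w)$, we have $w\ge N^{-1/d}$. Then (3) and (4) give $\Delta\ge0.18\Lambda-\log\Lambda$, so $\mathcal B(\delta)\to\infty$ by Theorem 1. ∎

These results are consistent with [1]. The densities we construct satisfy Assumption 1, but their gradients are large.

### 3.2. Variance under a Perfect Flow

Uniform samples contain hubs of their own. These cause no bias, but they increase the variance.

**Theorem 3.** *Suppose that $(\log N)/d\to\lambda\in(0,\infty)$. There is $\vartheta=\vartheta(\lambda)>0$ such that, for all large $N$,*
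$$\mathrm{Var}_u\,\widehat H_{\rm tKL}\ge N^{-1+\vartheta}.$$
*For $\lambda=\kappa$ one can take $\vartheta=0.11$.*

*Proof.* See Appendix B. ∎

In particular, the constant in the variance bound $C/N$ must grow exponentially with $d$, even for the uniform density.

## 4. A Dimension-Free Correction

The preceding failures can be avoided without changing the flow. Let $\sigma:\mathcal Q\to[0,1)$ interleave the binary digits of the coordinates, as in the Morton order [15]. Up to null sets, this is a measure-preserving bijection. Regard $[0,1)$ as a circle, and let $S_i$ be the gap from $\sigma(Z_i)$ to the next sample point. Define
$$\widehat H_{\rm sp}=\psi(N)-\psi(1)+\frac1N\sum_{i=1}^N\log S_i .$$

This is the classical log-spacing statistic [16, 17] applied along a space-filling order. The use of Jensen's inequality in its analysis also goes back to [17]. A different multivariate spacing estimator is given in [18]. We use $\widehat H_{\rm sp}$ to show that the limits in Section 3 are due to the choice of cells.

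**Theorem 4.** *Let $N\ge3$, $d\ge1$ and $D(q)<\infty$. Then*
$$0\le\mathbb E_q\widehat H_{\rm sp}-H(q)\le D(q),\qquad \mathrm{Var}_q\,\widehat H_{\rm sp}\le\frac{37+16\int q\log_+^2q}{N}.$$
*If also $d\ge3$ and Assumption 1 holds, then*
$$\mathbb E_q\widehat H_{\rm sp}-H(q)\le\tfrac52\,C_2^2\,C_1^{-1-2/d}N^{-2/d}.$$

*Proof.* See Appendix C. ∎

Thus this correction never increases the bias of the flow. Under Assumption 1 and for $d\ge3$, its bias is at most $5/2$ times the square of the bound in [1], because $C_1\le1$.

The bound $D(q)$ is the best possible in terms of the loss alone. To see this, take
$$q_m(x)=e^\delta\,\mathbf 1\{mx_1\bmod1<e^{-\delta}\}.$$
These densities have $D(q_m)=\delta$. As $m\to\infty$, their $N$-fold products stay bounded and converge weakly-$*$ to $1$. Hence every estimator that is unbiased at $u$ has bias tending to $\delta$ along $q_m$.

## 5. Examples

### 5.1. One Point at the Center

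Take $N=1000$, $d=40$ and $k=1$. For uniform samples, (1) has mean zero. Now move one sample to the center of the cube. Every other point then has $\epsilon_i\le1$, and the moved point has $V_i\le1$. The mean of (1) becomes at most
$$\psi(1000)-\psi(1)-0.999\cdot40\,\kappa<-4.7 .$$

### 5.2. A Gaussian Mixture with a Fitted Flow

Let $\Phi$ be the standard normal distribution function, applied coordinatewise. The next example includes a training step and covers both estimators of [1].

**Proposition 1.** *Fix $k$, let $6\log N\le d\le\sqrt N$, and put $\theta=(\log N)/N$. Let*
$$X\sim(1-\theta)\,\mathcal N(0,I_d)+\theta\,\mathcal N(0,d^{-2}I_d).$$
*Let $f(x)=\Phi(x-\bar X)$ be the location flow fitted by maximum likelihood, where $\bar X$ is the mean of $N$ independent training samples. Then $\widehat H_{\rm NF}-H(X)\to0$ in probability. With probability tending to one, both UM-tKL and UM-tKSG underestimate $H(X)$ by at least $d/50$.*

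*Proof.* See Appendix D. ∎

## 6. Conclusion

For fixed $k$ and $d=o(N)$, a vanishing training loss protects UM-tKL against downward bias exactly when $N\ge(cd)^d$. When instead $dN^{-1/d}\to\infty$ and $d/N\ll\delta\ll1$, a covering problem gives the worst downward bias to leading order. A spacing correction has a guarantee in terms of the loss in every dimension.

We have not determined the worst upward bias, the exact variance exponent, or the analogue of Theorem 1 for tKSG. Our lower bounds concern what the loss of a given flow can guarantee. They do not exclude training rules designed to avoid hubs.

## Appendix A. Proofs of Theorem 1 and Theorem 2

### A.1. Definitions and standard facts

Put $h=N^{-1/d}$, so that $\Lambda=dh$, and put $\xi=\log(NV_1)$. Since (1) is unbiased at $u$,
$$H(q)-\mathbb E_q\widehat H_{\rm tKL}=\mathbb E_u\xi-\mathbb E_q\xi-D(q). \tag{A.1}$$
The Beta law gives $\mathbb E_u\xi=O(1)$ and $\mathbb E_ue^\xi=k$.

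Throughout this appendix, $D(q)\le\delta\le1$. We use the standard Hellinger, Pinsker and Gibbs inequalities (see [19] for the last two):
$$\int(\sqrt q-1)^2\le\delta,\qquad\int|q-1|\le\sqrt{2\delta},\qquad\int qF\le\delta+\log\int e^F. \tag{A.2}$$
Since $q\log(1/q)\le1-q$, we also have $\int q\log_+q\le\delta+\int(1-q)_+\le2\sqrt\delta$.

The letter $U$ denotes a uniform variable on $[0,1]$. The formula for $a$ gives
$$s\le1\ \text{ and }\ d\,a(s)\ge\log N-\Lambda/10\quad\Longrightarrow\quad s\le he^{\kappa+1/10}\le2h. \tag{A.3}$$

### A.2. Preliminary lemmas

The first lemma gives primal and dual solutions of a one-dimensional covering problem. It identifies $R(s)$ as the rate-distortion function of a uniform variable under maximal error $s/2$. This is a classical quantity [13, 14], and we claim no novelty for its value.

**Lemma 1.** *For $s\in(0,1]$ there are a probability measure $\mu_s$ on $[s/2,1-s/2]$ and a positive function $c_s$ with the following properties.*

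*(i) $\mu_s([t-s/2,t+s/2])=c_s(t)$ for almost every $t\in[0,1]$.*

*(ii) $\int_I1/c_s=1$ for every interval $I$ of length $s$.*

*(iii) $\log c_s(U)$ has mean $-R(s)$, variance at most $s$, and range of length at most $\log2$.*

*Moreover, (3) holds. As functions of $\log s$, $a$ has slopes in $[-1,-2/3]$ and $R$ has slopes in $[-2,-2/3]$.*

*Proof.* Let $n=\lfloor1/s\rfloor$ and $b=1-ns\in[0,s)$. Set $c_s(t)=1/(n+1)$ if $t\bmod s<b$, and $c_s(t)=1/n$ otherwise. For $i=1,\dots,n$, let $\mu_s$ put mass
$$\frac{n+1-i}{n(n+1)}\ \text{ at }(i-\tfrac12)s,\qquad\frac{i}{n(n+1)}\ \text{ at }(i-\tfrac12)s+b.$$
For $t\in(is,is+b)$ with $0\le i\le n$, the atoms within $s/2$ of $t$ have numerators $n-i$ and $i$. For $t\in((i-1)s+b,is)$, they have numerators $n+1-i$ and $i$. This proves (i). Periodicity and $(n+1)b+n(s-b)=1$ prove (ii).

The variable $c_s(U)$ equals $1/(n+1)$ with probability $(n+1)b$, which is affine in $s$. Hence $\mathbb Ec_s(U)=s$ and $\mathbb E\log c_s(U)=-R(s)$. The two values of $\log c_s$ differ by $\log(1+1/n)$, and
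$$\log^2(1+1/n)\le\frac1{n(n+1)}\le\frac sn .$$
This proves (iii). Jensen's inequality and Hoeffding's lemma now give $0\le\log s+R(s)\le s/(8n)$, which is (3).

Finally, $-sa'(s)=1-\kappa s\in[\log2,1]$. Between nodes, $-sR'(s)=sn(n+1)\log(1+1/n)\in[\log2,2\log2]$. ∎

The measure $\mu_s$ has infinite KLD. The next lemma replaces it by a smooth density whose KLD is of order $s$.

**Lemma 2.** *For each $\eta\in(0,1)$ there is $K\ge1$ with the following property. For every $s\in(0,1]$ there are a $C^\infty$ density $\nu$ on $[0,1]$ and a function $c$ such that $0<c(t)\le\nu([t-s/2,t+s/2])$ almost everywhere and*
$$D(\nu)\le Ks,\qquad-\mathbb E\log c(U)\le R(s)+\eta s,\qquad\mathrm{Var}\log c(U)\le Ks.$$

*Proof.* Let $\omega_r$ be a smooth even probability density supported in $[-r,r]$ and bounded by $1/r$. Put $m=\lceil4/\eta\rceil$ and $s_0=1/(4m)$.

*Case $s\ge s_0$.* Put $s'=se^{-\eta s_0/2}$ and $r=(s-s')/2\le s'/2$. Take $\nu=\mu_{s'}*\omega_r$ and $c=c_{s'}$. Lemma 1 gives the covering inequality and $R(s')\le R(s)+\eta s$. The variance is at most $1$, and $D(\nu)\le\log(1/r)$. Both $r$ and $s$ are bounded below in terms of $\eta$, so a suitable $K$ exists.

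*Case $s<s_0$.* For $i=1,\dots,m$, let $\pi_i$ be Lebesgue measure on $[is,1-is]$ plus atoms of mass $s$ at $(j-\frac12)s$ and $1-(j-\frac12)s$, for $j=1,\dots,i$. This is a probability measure. For almost every $t\in\mathbb R$,
$$\pi_i([t-s/2,t+s/2])=s\big(\mathbf 1_{[0,1]}(t)+e_i(t)\big),$$
where $|e_i|\le1/2$, $\int e_i=0$, and $e_i$ is supported within $s/2$ of the points $is$ and $1-is$. These supports do not overlap. So $e=m^{-1}\sum_ie_i$ satisfies $|e|\le1/(2m)$ and $\int e^2\le s/(2m)$.

Take $\nu=(m^{-1}\sum_i\pi_i)*\omega_{s/m}$ and $c(t)=\nu([t-s/2,t+s/2])$. The density $\nu$ is supported in $[0,1]$, is at most $m+1$, and equals $1$ on $[(m+1)s,1-(m+1)s]$. Hence $D(\nu)\le2(m+1)s\log(m+1)$.

Within $s/m$ of the endpoints, $e*\omega_{s/m}$ vanishes and $c/s\in[1/2,1]$. Elsewhere in $[0,1]$, $c/s=1+e*\omega_{s/m}$. Convolution preserves the zero integral of $e$ and both bounds on it. For $|z|\le1/2$ we have $-\log(1+z)\le-z+z^2$ and $|\log(1+z)|\le2|z|$. Therefore
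$$-\int_0^1\log\frac cs\le\frac{2s\log2}m+\frac s{2m}\le\eta s,\qquad\int_0^1\log^2\frac cs\le\frac{3s}m .$$
Since $\log(1/s)\le R(s)$, the proof is complete. ∎

For the upper bound, we limit the number of typical cells that any one point can enter.

**Lemma 3.** *Let $s\le\min(1,2h)$ and $\tau\in(0,1)$. There is a set $T\subset\mathcal Q$ with $|\mathcal Q\setminus T|\le3e^{-\tau^2\Lambda/5}$ on which*
$$|\log V(x,s)+d\,a(s)|\le\tau\Lambda. \tag{A.4}$$
*With $m_1=Ne^{-da(s)+\tau\Lambda}$ and $m_2=N\delta e^{-dR(s)+\tau\Lambda}$, it satisfies*
$$N\int_TV(x,s)\,dx\le m_1,\qquad N\int_T\int_{B(x,s)}|q(y)-1|\,dy\,dx\le2\sqrt{m_1m_2}+m_2.$$

*Proof.* Let $T$ be the set on which (A.4) holds and $\sum_j\log c_s(x_j)\le-dR(s)+\tau\Lambda$. The variable $\log(\ell(U,s)/s)$ lies in $[-\log2,0]$ and is nonzero with probability $s$. Thus both sums defining $T$ have variance at most $ds\le2\Lambda$. Bernstein's inequality gives the bound on $|\mathcal Q\setminus T|$.

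Put $M(y)=N|T\cap B(y,s)|$. Fubini's theorem gives $\int M=N\int_TV(x,s)\,dx\le m_1$. By Lemma 1(ii),
$$\int_{B(y,s)}\prod_jc_s(x_j)^{-1}dx\le1.$$
The integrand is at least $e^{dR(s)-\tau\Lambda}$ on $T$, so $\delta\sup M\le m_2$.

The last expression to be bounded equals $\int M|q-1|$. Now use $|q-1|\le2|\sqrt q-1|+(\sqrt q-1)^2$, the Cauchy–Schwarz inequality and (A.2). ∎

**Lemma 4.** *For every $A\ge0$,*
$$\mathbb E_q(-\xi-2\Lambda-A)_+\le5\sqrt\delta+3e^{-A/4}.$$

*Proof.* Let $J$ count the coordinates of $Z_1$ within $h/2$ of $\{0,1\}$. Then $V_1\ge2^{-J}\min(\epsilon_1,h)^d$. Hence $-\xi\le Y+J$, where $Y=\log_+(1/(N\epsilon_1^d))$.

For $t>0$, let $s^d=e^{-t}/N$. Since $\int q(B(x,s))\,dx\le s^d$, a union bound gives
$$\mathbb P_q(Y>t)\le\int q(x)\min\{1,Nq(B(x,s))\}\,dx\le q(\{\log q>t/2\})+e^{-t/2}. \tag{A.5}$$
Integrating over $t>A/2$ yields $\mathbb E_q(Y-A/2)_+\le4\sqrt\delta+2e^{-A/4}$.

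Also $\mathbb E_ue^J=(1+(e-1)h)^d\le e^{2\Lambda}$. By the last inequality in (A.2),
$$\mathbb E_q(J-2\Lambda-A/2)_+\le\delta+\log(1+e^{-A/2}).$$
Adding the two bounds proves the lemma. ∎

**Lemma 5.** *Let $A\ge0$ and $T\subset\mathcal Q$. For $x\in T$, let $B_x$ be a cell centered at $x$ of volume at least $e^A/N$. Put*
$$r=\sqrt{2\delta}+|\mathcal Q\setminus T|+N\int_T\int_{B_x}|q(y)-1|\,dy\,dx.$$
*Then*
$$\mathbb E_u\xi-\mathbb E_q\xi\le2(\Lambda+A)r+5\sqrt\delta+(k+3)e^{-A/4}.$$

*Proof.* Let $t<A$ and $x\in T$. Given $Z_1=x$, the event $\{\xi\le t\}$ says that the cell of volume $e^t/N$ centered at $x$ contains at least $k$ other points. This cell lies in $B_x$. By coupling the two binomial counts, the conditional probabilities under $q$ and $u$ differ by at most $N\int_{B_x}|q-1|$. Integrating over $x$ and using (A.2), we get
$$\mathbb P_q(\xi\le t)-\mathbb P_u(\xi\le t)\le r.$$

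The integral of the left side over $t\in\mathbb R$ is $\mathbb E_u\xi-\mathbb E_q\xi$. The range $[-2\Lambda-A,A]$ contributes at most $2(\Lambda+A)r$. Lemma 4 bounds the range below it. The range above it contributes at most $\int_A^\infty\mathbb P_u(\xi>t)\,dt\le ke^{-A}$. ∎

### A.3. Proof of the lower bound in Theorem 1

Fix $\eta\in(0,1/20)$. The uniform density handles those $N$ for which $\Delta\le0$, so assume $\Delta>0$. Then $w\le e^\kappa h$, and $\Delta\le\Lambda$ by (3) and (4). Put $s=we^{6\eta h}$, so that $s\le2h$.

We take
$$q=1-\theta+\theta\,\nu^{\otimes d},$$
for which convexity gives $D(q)\le\theta dD(\nu)$. In both cases below $\theta\to0$, so sets of vanishing volume have vanishing $q$-measure. We claim that $\theta$ and $\nu$ can be chosen so that $D(q)\le\delta$ and
$$\mathbb P_q(\xi\le-\Delta+9\eta\Lambda)\to1. \tag{A.6}$$

*Case $s\le1$.* Take $\nu$ and $c$ from Lemma 2, and $\theta=\delta/(2K\Lambda)$. Then $D(q)\le\delta$. By Chebyshev's inequality, all $x$ outside a set of volume $o(1)$ satisfy
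$$\sum_j\log c(x_j)\ge-dR(s)-3\eta\Lambda,\qquad\log V(x,s)\le-d\,a(s)+\eta\Lambda.$$
The slope bounds in Lemma 1 give $dR(s)\le\log(N\delta)-4\eta\Lambda$ and $d\,a(s)\ge d\,a(w)-6\eta\Lambda$. For such $x$, therefore,
$$Nq(B(x,s))\ge N\theta\prod_jc(x_j)\ge\frac{e^{\eta\Lambda}}{2K\Lambda}\to\infty,\qquad\log(NV(x,s))\le-\Delta+7\eta\Lambda.$$
The first relation shows that $\epsilon_1\le s$ with probability tending to one. The second then gives (A.6).

*Case $s>1$.* Here $h>1/2$, so $d\le2\Lambda$. Also $w>e^{-6\eta h}$, so $d\,a(w)\le\kappa d+6\eta\Lambda$. Take a fixed smooth density $\nu$ supported within $\eta/2$ of $1/2$, and $\theta=\delta/(dD(\nu))$.

Every cell $B(x,1+\eta)$ contains the support of $\nu^{\otimes d}$, and $N\theta\to\infty$ by assumption. Hence $\epsilon_1\le1+\eta$ with probability tending to one. Moreover, $\ell(t,1+\eta)\le(1+\eta)\ell(t,1)$. By Chebyshev's inequality, outside a set of volume $o(1)$,
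$$\log(NV(x,1+\eta))\le\log N-\kappa d+\eta d+\eta\Lambda\le-\Delta+9\eta\Lambda.$$
This proves (A.6).

In both cases $q$ is smooth, and $q\ge1/2$ for large $N$. Thus $V_1\le2q(B(Z_1,\epsilon_1))$, and the Beta law gives $\mathbb E_q\xi_+\le\mathbb E_qe^\xi\le2k$. Together with (A.6),
$$\mathbb E_q\xi\le2k-(1-o(1))(\Delta-9\eta\Lambda)_+.$$
By (A.1), $\mathcal B(\delta)\ge\Delta-9\eta\Lambda-o(\Lambda)$. Since $\eta$ is arbitrary, the lower bound follows. ∎

### A.4. Proof of the upper bounds in Theorem 1

All estimates here are uniform over $q$ with $D(q)\le\delta$. Fix $\eta\in(0,1)$, and choose $s<w$ with
$$d\,a(s)=\log N+\Delta_++\eta\Lambda.$$
By (A.3), $s\le2h$. The slope bounds give $d\log(w/s)\ge\eta\Lambda$, and hence $dR(s)\ge\log(N\delta)+\frac23\eta\Lambda$. Apply Lemma 3 with $\tau=\eta/2$. Then $m_1\le e^{-\eta\Lambda/2}$ and $m_2\le e^{-\eta\Lambda/6}$.

Let $E=\{Z_1\in T,\ \epsilon_1>s\}$. By (A.2), a union bound and Lemma 3,
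$$\mathbb P_q(E^c)\le\sqrt{2\delta}+|\mathcal Q\setminus T|+N\int_Tq(B(x,s))\,dx\to0 .$$
On $E$, (A.4) gives $-\xi\le\Delta_++2\eta\Lambda$. Lemma 4 with $A=0$ therefore yields
$$-\mathbb E_q\xi\le\Delta_++2\eta\Lambda+2\Lambda\,\mathbb P_q(E^c)+8.$$
Since $\eta$ is arbitrary, (A.1) gives $\mathcal B(\delta)\le\Delta_++o(\Lambda)$.

For the last assertion, suppose that $\Delta\le-\eta\Lambda$ for a fixed $\eta\in(0,1)$. By (3) and (4), $\delta\le e^{-\eta\Lambda}$. Choose $s<w$ with $d\,a(s)=\log N-\eta\Lambda/10$. Again $s\le2h$. Now $d\log(w/s)\ge0.9\eta\Lambda$, so $dR(s)\ge\log(N\delta)+0.6\eta\Lambda$. Lemma 3 with $\tau=\eta/20$ gives
$$m_1=e^{0.15\eta\Lambda},\qquad m_2\le e^{-0.55\eta\Lambda},\qquad NV(x,s)\ge e^{\tau\Lambda}\ \text{ on }T.$$
Apply Lemma 5 with $B_x=B(x,s)$ and $A=\tau\Lambda$. Every term of $r$ is exponentially small in $\Lambda$, so $\mathcal B(\delta)\to0$. ∎

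### A.5. Proof of sufficiency in Theorem 2

Let $\Lambda$ be bounded and $\delta\to0$. Fix $A>0$ and an integer $J_0\ge1$. For $N>e^A$, let $B_x$ be the cell centered at $x$ of volume $v=e^A/N$, and let $s_x$ be its side. Since $\ell(t,s)\ge s/2$ for $s\le2$, we have $s_x/2\le v^{1/d}\le e^Ah$.

Let $T$ consist of the points with at most $J_0$ coordinates within $e^Ah$ of $\{0,1\}$. Markov's inequality gives $|\mathcal Q\setminus T|\le2e^A\Lambda/J_0$. For $x\in T$, at most $J_0$ sides of $B_x$ are truncated, so $s_x^d\le2^{J_0}v$. Consequently
$$|\{x\in T:y\in B_x\}|\le2^{J_0}v\quad\text{for every }y.$$
By Fubini's theorem and (A.2), the quantity $r$ in Lemma 5 satisfies
$$r\le(1+2^{J_0}e^A)\sqrt{2\delta}+2e^A\Lambda/J_0 .$$
In that lemma let $N\to\infty$, then $J_0\to\infty$, and then $A\to\infty$. This gives $\mathcal B(\delta)\to0$. ∎

## Appendix B. Proof of Theorem 3

Let $q=u$ and $F=\sum_i\log V_i$. Projection onto sums of functions of one sample gives
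$$\mathrm{Var}\,F\ge N\,\mathrm{Var}\,\mathbb E[F\mid Z_1].$$

Let $B_x(v)$ be the cell of volume $v$ centered at $x$. The variable $V_1$ is independent of $Z_1$. Also $\log V_2=-\int_0^1\mathbf 1\{V_2\le v\}\,dv/v$, and
$$\mathbb P(V_2\le v\mid Z_1=y,Z_2=x)=\mathbb P(\mathrm{Bin}(N-2,v)\ge k)+\mathbf 1\{y\in B_x(v)\}\,\mathbb P(\mathrm{Bin}(N-2,v)=k-1).$$
The function $(N-1)\mathbb P(\mathrm{Bin}(N-2,v)=k-1)$ is the density of $W\sim\mathrm{Beta}(k,N-k)$. Hence $\mathbb E[F\mid Z_1=y]$ is a constant minus
$$\rho(y)=\mathbb E\big[W^{-1}|\{x:y\in B_x(W)\}|\big].$$
Since $\int\rho=1$, we obtain $N\,\mathrm{Var}\,\widehat H_{\rm tKL}\ge\int\rho^2-1$. The probability that $1\le NW\le2$ has a positive limit. So, for some $c_k>0$ and all large $N$,
$$\rho(y)\ge c_kN\,|\{x:y\in B_x(1/N)\}|. \tag{B.1}$$

For $s\in(0,2)$, define
$$\phi_s(z)=\int_0^1\frac{\mathbf 1\{|t-z|\le s/2\}}{\ell(t,s)}\,dt,\qquad\chi(s)=\int_0^1\phi_s^2 .$$
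The function $\phi_s$ is a continuous probability density on $[0,1]$. We have $\phi_s(0)<1$, because $\ell(t,s)>s/2$ for $0<t<1$. Thus $\chi(s)>1$.

Let $\Pi_s$ be the law on $[0,1]^3$ with density
$$\frac{\mathbf 1\{|t-z|\le s/2\}\,\mathbf 1\{|t'-z|\le s/2\}}{\chi(s)\,\ell(t,s)\,\ell(t',s)},$$
and put $\gamma(s)=-\mathbb E_{\Pi_s}\log\ell(t,s)$. Both $\chi$ and $\gamma$ are continuous, and $\log(1/s)\le\gamma(s)\le\log(2/s)$.

Suppose that $\gamma(s)>\lambda$, and fix $\eta>0$. Let $G$ be the set of triples $(x,x',y)$ such that $y\in B(x,s)\cap B(x',s)$ and both $V(x,s)$ and $V(x',s)$ lie in $[e^{-d(\gamma(s)+\eta)},1/N]$. By the law of large numbers, $\Pi_s^{\otimes d}(G)\to1$. Bounding the density of $\Pi_s^{\otimes d}$ on $G$ gives, for large $N$,
$$|G|\ge\tfrac12\chi(s)^de^{-2d(\gamma(s)+\eta)}.$$
By (B.1), $\int\rho^2\ge c_k^2N^2|G|$. Therefore
$$\liminf\frac1d\log\int\rho^2\ge\log\chi(s)-2(\gamma(s)-\lambda). \tag{B.2}$$
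As $s$ increases to the smallest solution $s^*$ of $\gamma(s)=\lambda$, the right side tends to $\log\chi(s^*)>0$. This proves the first assertion.

For the numerical value, take $s=1$ and write $L=\log2$. For $z\le1/2$, put $g(z)=-\log(1-z)$. Then $\phi_1=L+g$ on $[0,1/2]$, and by symmetry
$$\chi(1)=2\int_0^{1/2}(L+g)^2=2-2L^2,$$
$$\chi(1)\gamma(1)=\int_0^{1/2}(L+g)(L^2+g^2)=3-2L-2L^2-L^3 .$$
Thus $\log\chi(1)>0.038$ and $0<\gamma(1)-\kappa<0.001$. For $\lambda=\kappa$, the right side of (B.2) exceeds $0.036>0.11\kappa$. ∎

## Appendix C. Proof of Theorem 4

Let $g=q\circ\sigma^{-1}$, extended periodically, and let $g_v(t)=v^{-1}\int_t^{t+v}g$. Note that $D(g)=D(q)$.

*Bias in terms of the loss.* Apply Taylor's formula with integral remainder to $-\log$ at $1/N$, and sum over the gaps. Since $\sum_iS_i=1$, the linear terms cancel and
$$-\sum_i\log(NS_i)=\int_0^\infty\Big[\sum_i(S_i-v)_+-(1-Nv)_+\Big]\frac{dv}{v^2}.$$
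The integrand is nonnegative. The sum $\sum_i(S_i-v)_+$ is the measure of the starting points of empty arcs of length $v$. Its mean is therefore $\int_0^1(1-vg_v(t))_+^N\,dt$.

Take expectations and subtract the same identity for $u$, under which $\widehat H_{\rm sp}$ has mean zero. Using $\int_0^1g_v=1$, we obtain
$$-\mathbb E_q\widehat H_{\rm sp}=\int_0^\infty\!\!\int_0^1F_v(g_v(t))\,dt\,dv, \tag{C.1}$$
where
$$F_v(y)=\frac{(1-vy)_+^N-(1-v)_+^N+Nv(1-v)_+^{N-1}(y-1)}{Nv^2}.$$
We have $F_v(1)=F_v'(1)=0$ and $F_v''(y)=(N-1)(1-vy)_+^{N-2}$. So $F_v$ is convex and nonnegative. Since $\int_0^\infty F_v''(y)\,dv=1/y$, it follows that $\int_0^\infty F_v(y)\,dv=y\log y-y+1$. Hence
$$D(q)=\int_0^\infty\!\!\int_0^1F_v(g(t))\,dt\,dv. \tag{C.2}$$
By Jensen's inequality, (C.1) lies between $0$ and (C.2). This is the first claim.

*Bias under Assumption 1.* The bias is (C.2) minus (C.1). Let $t,U,U'$ be independent and uniform on $[0,1]$. Since $F_v''$ is nonincreasing and $g\ge C_1$, Taylor's formula gives
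$$\int_0^1\big[F_v(g)-F_v(g_v)\big]\le\tfrac14F_v''(C_1)\,\mathbb E\big(g(t+vU)-g(t+vU')\big)^2.$$
The two arguments lie in different dyadic intervals of length $2^{-md}$ with probability at most $\min(1,v2^{md})$. If they lie in the same such interval, their preimages under $\sigma$ are within $2^{-m}$ in the $\infty$-norm. The last expectation is therefore at most
$$3C_2^2\sum_{m\ge1}4^{-m}\min(1,v2^{md})\le10\,C_2^2v^{2/d}.$$
Indeed, the terms with $2^{-m}\le v^{1/d}$ contribute at most $4C_2^2v^{2/d}$. The others form a geometric series of ratio $2^{d-2}\ge2$ and contribute at most $6C_2^2v^{2/d}$.

With $W\sim\mathrm{Beta}(1,N-1)$, the bias is thus at most
$$\tfrac52C_2^2\int_0^\infty F_v''(C_1)v^{2/d}dv=\tfrac52C_2^2C_1^{-1-2/d}\,\mathbb EW^{2/d}\le\tfrac52C_2^2C_1^{-1-2/d}N^{-2/d}.$$

*Variance.* Put $I=\int q\log_+^2q$. Since $\mathbb E(NS_1)=1$, we have $\mathbb E\log_+^2(NS_1)\le1$. The argument for (A.5), applied to arcs, gives
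$$\mathbb P(NS_1<e^{-t})\le q(\{\log q>t/2\})+e^{-t/2}.$$
Integrating against $2t\,dt$ and adding the two parts, we get $\mathbb E\log^2(NS_1)\le9+4I$.

Deleting the first sample merges its two adjacent gaps $S^-$ and $S^+$, each of which has the law of $S_1$. The sum of $\log(NS)$ over all gaps $S$ changes in absolute value by
$$\Big|\log\frac{NS^-S^+}{S^-+S^+}\Big|\le\log2+\max\big(|\log NS^-|,|\log NS^+|\big).$$
The mean square of this change is at most $2\log^22+4(9+4I)\le37+16I$. The Efron–Stein inequality [19] states that $\mathrm{Var}\,F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F_i$ does not depend on sample $i$. It gives the claimed variance bound. ∎

## Appendix D. Proof of Proposition 1

*The flow estimate.* Here
$$\widehat H_{\rm NF}=\frac d2\log2\pi+\frac1{2N}\sum_i\|X_i-\bar X\|_2^2 .$$
The training and evaluation sample means both have squared norm $O_P(d/N)$. Also $\mathrm{Var}\|X\|_2^2=O(d+\theta d^2)=o(N)$. Hence $\widehat H_{\rm NF}-H(X)$ differs by $o_P(1)$ from the KLD of $X$ from $\mathcal N(0,I_d)$. By convexity, this KLD is at most $\theta d\log d\to0$.

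*The correction.* Call a sample *wide* or *narrow* according to its mixture component. Put $U_i=\Phi(X_i)$, which is uniform for wide samples. Fix a small $\eta>0$. With probability tending to one:

- there are between $k$ and $2\log N$ narrow samples;
- every narrow $Z_i$ is within $\eta$ of the center in the $\infty$-norm, by a Gaussian tail bound;
- $\|Z_i-U_i\|_\infty\le\eta$ for all $i$, because $\|\bar X\|_\infty\to0$ in probability.

On this event, every wide sample has $\epsilon_i\le1+2\eta$. Its cell lies in $B(U_i,1+6\eta)$, and so does $U_j$ for every wide neighbor $j$.

Since $\kappa>0.3$, for small $\eta$ the law of large numbers gives $V(U_i,1+6\eta)\le e^{-0.3d}$ with probability tending to one. Because $Ne^{-0.3d}\to0$, all $k$ neighbors of a given wide sample are narrow with probability tending to one. In that case its tKSG side lengths are at most $\ell(U_{ij},|2U_{ij}-1|+6\eta)$. Direct integration gives
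$$\int_0^1\log\ell(t,|2t-1|)\,dt=-\log2-\tfrac12<-1.193.$$
For small $\eta$, its tKSG log-volume is therefore at most $-1.19d$ with probability tending to one.

By Markov's inequality, these bounds hold for all but a fraction $o_P(1)$ of the samples. All remaining log-volumes are nonpositive. Since $\psi(N)-\psi(k)\le d/6+1$ and $(d-1)/k\le d$,
$$\widehat H_{\rm tKL}\le\big(\tfrac16-0.3+o_P(1)\big)d,\qquad\widehat H_{\rm tKSG}\le\big(\tfrac76-1.19+o_P(1)\big)d.$$
Both coefficients are below $-1/50$. Adding $\widehat H_{\rm NF}=H(X)+o_P(1)$ completes the proof. ∎
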